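# THE CRITICAL WINDOW FOR THE TURNPIKE PHENOMENON IN THE ROBINSON-SOLOW-SRINIVASAN MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Under standard hypotheses and endpoint bounds, a program of the Robinson-Solow-Srinivasan model has the turnpike property if it is almost optimal on every window of $L$ consecutive periods and $L$ is large. We ask for the least $L\ge3$ that works for all accuracies. Suppose that $(1-d)a_i\ge1$ for every machine type, where $d$ is the depreciation rate and $a_i$ is the labor cost of the machine. For linear utility we find this critical window exactly: it is determined by explicit payback periods, and every shorter window admits a stationary program that builds an inferior machine forever. For concave differentiable utility it equals $\log(1/g)/|\log(1-d)|+O(1)$, uniformly on compact sets of such technologies, where $g$ is the gap between the two best techniques. For a general technology with a unique best technique, it is finite except at one resonant parameter value.

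**AMS (MOS) Subject Classification.** 49J99, 91B62.

## 1. INTRODUCTION

Turnpike theorems assert that optimal programs over a long horizon stay near a stationary state for most of the time [7]. For the model of choice of technique due to Robinson, Solow and Srinivasan they have been developed in detail; see [5, 6, 10–13]. Zaslavski [12] showed that optimality over the whole horizon is not needed. Approximate optimality on each subinterval, or *window*, of some length $L$ is enough. This is what makes the turnpike stable under perturbations of the objective, since errors can accumulate over only $L$ periods. The number $L$ in [12] is not explicit, and it depends on the required accuracy. In this paper we determine how short the windows can be.

We write $xy$ for the inner product in $R^n$, $\|x\|$ for the norm, $e(i)$ for the unit vectors and $e$ for their sum. Vector inequalities are coordinatewise, $v^+=\max\{v,0\}$, and intervals of time consist of integers.

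There are $n$ types of machines and one unit of labor. Building a machine of type $i$ takes $a_i>0$ units of labor. Operating it takes one unit of labor and yields $b_i>0$ units of consumption. Machines depreciate at the rate $d\in(0,1)$. Put
$$\beta=1-d,\qquad c_i=\frac{b_i}{1+da_i},\qquad \xi_i=\beta-\frac1{a_i}.$$
Throughout we assume that
$$\text{there is }\sigma\text{ such that }c_\sigma>c_i\text{ for all }i\ne\sigma. \tag{1.1}$$
For $n\ge2$ we put $g=c_\sigma-\max_{i\neq\sigma}c_i$. The utility $w:[0,\infty)\to R$ is strictly increasing, concave and differentiable. Thus $w'$ is finite, positive and continuous on $[0,\infty)$.

A *program* on $[0,T]$ is a pair $(\{x(t)\}_{t=0}^T,\{y(t)\}_{t=0}^{T-1})$ of sequences in $R^n_+$ such that, in each period $t<T$,
$$z(t):=x(t+1)-\beta x(t)\ge0,\qquad y(t)\le x(t),\qquad az(t)+ey(t)\le1. \tag{1.2}$$
In period $t$, type $i$ is *built* if $z_i(t)>0$ and *fully used* if $y_i(t)=x_i(t)$. There is *full employment* if $az(t)+ey(t)=1$. By (1.2),
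$$x_i(t)\le\beta^tx_i(0)+(1-\beta^t)(da_i)^{-1}. \tag{1.3}$$
Let $X^i$ be the stationary program $x(t)=y(t)=(1+da_i)^{-1}e(i)$. Its consumption is $c_i$. The stock $\widehat x$ of $X^\sigma$ is the golden-rule stock [5].

Let $U(p,q,L)$ be the supremum of $\sum_{t=0}^{L-1}w(by(t))$ over programs on $[0,L]$ with $x(0)=p$ and $x(L)\ge q$. A program on $[0,T]$, $T\ge L$, is *$(L,\gamma)$-optimal* if
$$\sum_{t=\tau}^{\tau+L-1}w(by(t))\ge U(x(\tau),x(\tau+L),L)-\gamma,\qquad \tau=0,\dots,T-L.$$
It is *$L$-optimal* if this holds with $\gamma=0$. For $M>0$ and $\Gamma\in(0,1)$, let $\mathcal P(L,\gamma,M,\Gamma)$ be the class of $(L,\gamma)$-optimal programs, with any horizon $T$, such that
$$x(0)\le Me,\qquad ax(T)\le\Gamma d^{-1}. \tag{1.4}$$
Some terminal restriction is needed, because a program that spends all its labor on building is optimal on every window. We are interested in the inequalities
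$$\|x(t)-\widehat x\|\le\epsilon,\qquad\|y(t)-\widehat x\|\le\epsilon. \tag{1.5}$$
The following statement is contained in [12, Theorems 1.6 and 2.1].

**Theorem 1.1.** *Assume that $w$ is strictly concave or that $\xi_\sigma\neq-1$. For all $M,\epsilon>0$ and $\Gamma\in(0,1)$ there are $L$ and $\gamma>0$ such that every program in $\mathcal P(L,\gamma,M,\Gamma)$ satisfies (1.5) for $L\le t<T-L$.*

Here $L$ is both the length of the windows and the time allowed for reaching the turnpike. We separate these two roles.

**Definition 1.2.** An integer $L\ge3$ is a *turnpike window* if, for all $M,\epsilon>0$ and $\Gamma\in(0,1)$, there are $N$ and $\gamma>0$ such that every program in $\mathcal P(L,\gamma,M,\Gamma)$ satisfies (1.5) for $N\le t\le T-N$. The *critical window* $L^*$ is the least turnpike window, and $L^*=\infty$ if there is none.

An improvement on a short window extends to any longer one, by keeping the other values of $z$ and $y$. Hence the turnpike windows are exactly the integers $L\ge L^*$. Remark 4.4 explains why $L=2$ is left out.

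As far as we know, $L^*$ has not been studied before. The locally maximal programs of [11] are optimal on all finite intervals. The policy of building only type $\sigma$ is due to Stiglitz [9], and Khan and Mitra [5] gave sufficient conditions for its optimality. The loss from limited foresight is the subject of [4] and of the literature on receding horizon control [2]; there a plan is generated forward in time, rather than tested on windows with both ends prescribed. Na, Shin, Anitescu and Zavala [8] prove that the influence of the ends of a window decays exponentially. They assume a uniform second-order condition and only equality constraints, and neither assumption holds here. We use several classical tools: supporting prices and value losses [5, 7], the Lyapunov function of Cass and Shell [1], and Hoffman's error bound [3].

The main results are stated in Section 2. Section 3 introduces prices on a window, and Section 4 proves the exact formula. Section 5 prepares the proofs for concave utility, which are given in Sections 6 and 7. Section 8 treats perturbed objectives.

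## 2. MAIN RESULTS

The first two theorems assume that
$$\beta a_i\ge1,\quad\text{that is, }\xi_i\ge0,\qquad i=1,\dots,n. \tag{2.1}$$
When the period is shortened, $a_i$ grows and $\beta$ tends to $1$. So (2.1) holds for any given technology once the period is short enough.

Put $W_i(k)=c_i+(b_i-c_i)\xi_i^k$ for $k\ge0$, with $0^0=1$. Define the *payback period* $K_i$ as the least $K\ge1$ such that
$$\sum_{k=0}^{K-1}\beta^{K-1-k}\,(b_j-W_i(k))^+>a_jW_i(K)\quad\text{for some }j, \tag{2.2}$$
and put $K_i=\infty$ if there is no such $K$. The number $W_i(k)$ is the highest wage, $k$ periods before the end of a window, that is compatible with building and operating type $i$ throughout. Inequality (2.2) says that at these wages a new machine of type $j$ more than repays its cost in $K$ periods.

Since $W_\sigma(k)\ge c_\sigma$ and $(b_j-c_\sigma)^+\le da_jc_\sigma$, we have $K_\sigma=\infty$. For $i\ne\sigma$ we have $K_i<\infty$, as one sees by taking $j=\sigma$ and letting $K\to\infty$. Put
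$$\underline c(L)=\min\{c_i:K_i\ge L\}.$$

**Theorem 2.1.** *Assume (2.1) and let $w(c)=c$. Then*
$$L^*=\max\{3,\ 1+K_i\ (i\ne\sigma)\}.$$
*More precisely, let $L\ge3$, $M>0$ and $\Gamma\in(0,1)$. There are $N$ and $C$ for which the following assertions hold.*

*(i) The program $X^i$ is $L$-optimal if and only if $L\le K_i$.*

*(ii) In the periods $t\le T-N$, a program in $\mathcal P(L,0,M,\Gamma)$ builds only types $i$ with $c_i\ge\underline c(L)$.*

*(iii) If $L>K_i$ for all $i\neq\sigma$, then in those periods such a program builds only type $\sigma$, and*
$$\|x(t)-\widehat x\|+\|y(t)-\widehat x\|\le C\beta^t.$$

Thus, for every $L\ge3$, no pattern of switching, mixing or idling can sustain a technique worse than the worst one sustained by a stationary program $X^i$.

**Example.** Let $n=2$, $a_1=a_2=\alpha\ge1/\beta$ and $b_1<b_2$. We have $\sum_{k<K}\beta^{K-1-k}(b_1-W_1(k))=\alpha(W_1(K)-\beta^Kb_1)$. Hence $K_1$ is the least $K$ with
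$$\beta^{-K}>1+\frac{d\alpha b_1}{b_2-b_1}.$$
For $d=0.1$, $\alpha=3$ and $b=(1,1.01)$ this gives $L^*=34$. A planner who checks every window of 33 periods can ignore the better machine forever.

**Theorem 2.2.** *Fix $n\ge2$, $d$ and $w$. Let $\mathcal K$ be a compact set of pairs $(a,b)$ with positive coordinates that satisfy (2.1). There is $C>0$ such that the following assertions hold for every $(a,b)\in\mathcal K$ satisfying (1.1).*

*(i) The critical window satisfies*
$$\left|L^*-\frac{\log(1/g)}{\log(1/\beta)}\right|\le C.$$

*(ii) If $L\ge C$, then every program in $\mathcal P(L,0,M,\Gamma)$ satisfies*
$$\sum_{t=0}^{T-1}\big(w(c_\sigma)-w(by(t))\big)\le C\beta^LT+C',$$
*where $C'$ depends neither on $T$ nor on the program.*

So the curvature of $w$ affects only the bounded term in (i). The order $\beta^L$ in (ii) cannot be improved uniformly in $g$. Indeed, we shall see that the stationary program of the second best type is $L$-optimal once $g\le\beta^L/C$, and it loses an amount of order $g$ in every period.

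Our last result does not assume (2.1).

**Theorem 2.3.** *$L^*<\infty$ if and only if $\xi_\sigma\ne-1$.*

In particular, if $\xi_\sigma=-1$ and $w$ is strictly concave, then Theorem 1.1 applies, but its $L$ must tend to infinity as $\epsilon\to0$. We do not determine the exact value of $L^*$ when $w$ is nonlinear or when (2.1) fails.

## 3. AUXILIARY RESULTS

Consider a program and a window of periods $[\tau,\tau']$, where $\tau'=\tau+L-1$. Put $\mu(s)=w'(by(s))$. A *price system* on the window consists of wages $\omega(s)$ and numbers $h_i(s)$, for $\tau\le s\le\tau'$, with the following properties.

**(A1)** $0\le h_i(s)\le\omega(s)$, and $h_i(s)=\omega(s)$ if type $i$ is built in period $s$.

**(A2)** $h_i(s-1)=\beta h_i(s)+a_i^{-1}(\mu(s)b_i-\omega(s))^+$ for $s>\tau$.

**(A3)** If $y_i(s)>0$, then $\omega(s)\le\mu(s)b_i$. If $y_i(s)<x_i(s)$, then $\omega(s)\ge\mu(s)b_i$.

**(A4)** If $\omega(s)>0$, then there is full employment in period $s$.

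Here $a_ih_i(s)$ is the value of a new machine. Overlapping windows may have different price systems.

**Lemma 3.1.** *A program is $L$-optimal if and only if every window of length $L$ has a price system.*

*Proof.* Take $z(s),y(s)\ge0$ as the variables on the window. The constraints are linear and the objective is concave and differentiable. Hence the program is optimal if and only if it solves the linear program with objective $\sum\mu(s)by(s)$.

Let $\omega(s)$, $r_i(s)$ and $\pi_i$ be nonnegative multipliers of the labor constraint, of $y_i(s)\le x_i(s)$ and of the terminal constraint. Put
$$a_ih_i(s)=\beta^{\tau'-s}\pi_i+\sum_{s<t\le\tau'}\beta^{t-s-1}r_i(t).$$
Dual feasibility and complementary slackness amount to (A1), (A4) and the following conditions: $r_i(s)\ge\mu(s)b_i-\omega(s)$, with equality if $y_i(s)>0$, and $r_i(s)=0$ if $y_i(s)<x_i(s)$.

These conditions give (A3). They also give $r_i(s)=(\mu(s)b_i-\omega(s))^+$ whenever $x_i(s)>0$. If $x_i(s)=0$, then type $i$ is not built before period $s$, so we may lower $r_i(s)$ to this value without violating (A1). This yields (A2). Conversely, a price system defines such multipliers. □

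Put
$$f_i(v)=a_i^{-1}(b_i-v)^+,\qquad F_i(v)=\beta v+f_i(v),\qquad v\ge0.$$
The function $F_i(v)-v$ is strictly decreasing and vanishes at $c_i$. Under (2.1), $F_i$ is nondecreasing, $c_i\le\beta b_i$, and
$$W_i(0)=b_i,\qquad W_i(k+1)=F_i(W_i(k)),\qquad c_i\le W_i(k)\le b_i.$$

**Lemma 3.2.** *Assume (2.1).*

*(a) Suppose that a price system with $\mu\equiv1$ on a window of length $L$ satisfies $\omega(\tau'-k)\le W_i(k)$ for $0\le k<L$. Then $L\le K_i$.*

*(b) For every $w$, the program $X^i$ is $L$-optimal if and only if $L\le K_i$.*

*Proof.* (a) For $1\le K<L$ and every $j$, (A1) and (A2) give
$$a_jW_i(K)\ge a_jh_j(\tau'-K)\ge\sum_{k<K}\beta^{K-1-k}(b_j-\omega(\tau'-k))^+\ge\sum_{k<K}\beta^{K-1-k}(b_j-W_i(k))^+.$$

(b) Along $X^i$ the number $\mu(s)$ is constant, and after rescaling $w$ it equals $1$. Any price system has $\omega(\tau')\le b_i$ and $\omega(s-1)=F_i(\omega(s))$, so (a) applies.

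Conversely, let $L\le K_i$. Put $\omega(\tau'-k)=h_i(\tau'-k)=W_i(k)$. For $j\ne i$, put $h_j(\tau')=0$ and define $h_j$ by (A2). The inequalities $h_j\le\omega$ hold because (2.2) fails for $K<L$. The other conditions are immediate. □

**Lemma 3.3.** *Let $L\ge3$. Suppose that, for all $M,\epsilon,\Gamma$, there is $N$ such that every program in $\mathcal P(L,0,M,\Gamma)$ satisfies (1.5) on $[N,T-N]$. Then $L$ is a turnpike window.*

*Proof.* We may assume that $M\ge\max_i(da_i)^{-1}$, so that $x(t)\le Me$ for all $t$ by (1.3). Since $a\widehat x<d^{-1}$, we may also assume that $\|x-\widehat x\|\le\epsilon$ implies $ax\le\Gamma d^{-1}$. Let $N\ge L$ correspond to $\epsilon/2$.

By Hoffman's theorem [3], for a fixed matrix $A$ the polyhedron $\{v:Av\le q\}$ is Lipschitz in $q$ in the Hausdorff metric, as long as it is nonempty. Hence $U(\cdot,\cdot,L)$ is continuous on the set where it is finite. So a limit of $(L,\gamma_k)$-optimal programs on $[0,3N]$ with $\gamma_k\to0$ is $L$-optimal. By compactness, there is $\gamma>0$ such that every program in $\mathcal P(L,\gamma,M,\Gamma)$ with horizon $3N$ satisfies (1.5) on $[N,2N]$.

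For a longer program, apply this successively to $[T-3N,T]$, $[T-4N,T-N]$, and so on, as in [12, Section 3]. Each step supplies the terminal condition for the next one. We obtain (1.5) on $[2N,T-N]$. □

## 4. PROOF OF THEOREM 2.1

In this section (2.1) holds, $w(c)=c$, $L\ge3$, and the program belongs to $\mathcal P(L,0,M,\Gamma)$.

**Lemma 4.1.** *Every price system has the following properties for $\tau<s\le\tau'$.*

*(a) If type $i$ is built in period $s-1$, then $\omega(s-1)\le F_i(\omega(s))$. If it is built in period $s$, then $\omega(s-1)\ge F_i(\omega(s))$.*

*(b) If $\omega(s-1)<\omega(s)$, then some type is built in period $s$. If also $s<\tau'$, then $\omega(s)<\omega(s+1)$.*

*(c) $\omega(s-1)>0$. In particular, there is full employment in all periods $t\le T-2$.*

*Proof.* Assertion (a) follows from (A1) and (A2).

(b) Suppose that $z(s)=0$. Then $ey(s)=1$ by (A4). By (A3), $y(s)$ is supported on $A=\{i:b_i\ge\omega(s)\}$, and the types in $A$ are fully used in period $s-1$. By (2.1),
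$$1\le\sum_{i\in A}x_i(s)\le\beta ey(s-1)+ez(s-1)\le\beta\big(ey(s-1)+az(s-1)\big)\le\beta,$$
which is impossible. So some type $\ell$ is built in period $s$. If $s<\tau'$, then (a) gives
$$F_\ell(\omega(s))\le\omega(s-1)<\omega(s)\le F_\ell(\omega(s+1)).$$
Since $F_\ell$ is nondecreasing, $\omega(s)<\omega(s+1)$.

(c) If $\omega(s-1)=0$, then $h(s-1)=0$. By (A2), $h(s)=0$ and $\omega(s)\ge\max_ib_i$. Then nothing is built in period $s$, contrary to (b). □

Call a period $s\le T-2$ *wasteful* if some type built in period $s$ is not fully used in period $s+1$. The next lemma shows that waste, once begun, never stops.

**Lemma 4.2.** *There is $N_1$, independent of the program, such that every wasteful period $s$ satisfies $s\ge T-N_1$.*

*Proof.* Let $t-1$ be wasteful, with type $\ell$, and let $t\le T-2$. Take a window containing $t-1$, $t$ and $t+1$. By (A3), $\omega(t)\ge b_\ell$. Hence
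$$\omega(t-1)\le F_\ell(\omega(t))=\beta\omega(t)<\omega(t).$$
By Lemma 4.1(b), some type is built in period $t$, and $\omega(t+1)>\omega(t)$.

Every type $k$ built in period $t$ has $F_k(\omega(t))\le\beta\omega(t)$, that is, $b_k\le\omega(t)$. The same inequality holds for every type that is not fully used in period $t$. Types of both kinds therefore satisfy $y_k(t+1)=0<x_k(t+1)$. In particular, $t$ is wasteful.

Now let $s$ be wasteful. By induction, all periods in $[s,T-2]$ are wasteful, and a type built after period $s$ is never used afterwards. Therefore
$$y(t)\le\beta^{t-s-1}x(s+1),\qquad s<t<T.$$
There is full employment in all these periods. For $t=T-1$ this is because $T-2$ is wasteful, so that $\omega(T-1)>0$.

Consequently $D(t)=d^{-1}-ax(t)$ satisfies $D(t+1)=\beta D(t)+ey(t)$, and
$$(1-\Gamma)d^{-1}\le D(T)\le\beta^{T-s-1}d^{-1}+(T-s-1)\beta^{T-s-2}\,ex(s+1).$$
In view of (1.3), this bounds $T-s$. □

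The following comparison of an arbitrary program with a stationary one is the main step.

**Lemma 4.3.** *Suppose that type $J$ is built in a period $t\le T-L$ and that $K_J<L$. Then there is $s\in[t+1,t+L-2]$ such that either $s$ is wasteful, or a type $\ell$ with $b_\ell>b_J$ and $c_\ell\le c_J$ is built in period $s$.*

*Proof.* Assume that no such type is built in these periods. Take a price system on $[t,t']$, where $t'=t+L-1$.

*Step 1.* Let $t<s<t'$ and $v=\omega(s)$. Suppose that $v>c_J$ and $\omega(s-1)\le F_J(v)$. We claim that $\omega(s+1)>v$ and that some type $\ell$ built in period $s$ satisfies
$$b_\ell\le\max\{v,b_J\},\qquad f_\ell\le f_J\ \text{ on }[v,\infty). \tag{4.1}$$

Indeed, $\omega(s-1)\le F_J(v)<v$. By Lemma 4.1, some type $\ell$ is built in period $s$, $\omega(s+1)>v$, and $F_\ell(v)\le\omega(s-1)$. Hence $f_\ell(v)\le f_J(v)$. There are three cases.

- If $b_\ell\le v$, then (4.1) is clear.
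- If $v<b_\ell\le b_J$, then $f_\ell/f_J$ is nonincreasing on $[0,b_J)$, and (4.1) follows.
- If $b_\ell>\max\{v,b_J\}$, then $f_J/f_\ell$ is nonincreasing on $[0,b_\ell)$. Since $c_J<v$, we get $f_\ell(c_J)\le f_J(c_J)$. Thus $F_\ell(c_J)\le c_J$, that is, $c_\ell\le c_J$. This contradicts our assumption.

*Step 2.* We show by induction that
$$\omega(s)\le\max\{c_J,F_J(\omega(s+1))\},\qquad t\le s<t'. \tag{4.2}$$
For $s=t$ this is Lemma 4.1(a). Suppose that (4.2) holds for $s-1$. If $\omega(s)\le c_J$, there is nothing to prove. Otherwise $F_J(\omega(s))\ge c_J$, so Step 1 applies and gives
$$\omega(s)\le F_\ell(\omega(s+1))\le F_J(\omega(s+1)).$$

*Step 3.* If $\omega(t')\le b_J$, then (4.2) yields $\omega(t'-k)\le W_J(k)$ for all $k<L$. By Lemma 3.2(a), this contradicts $K_J<L$. Hence $\omega(t')>b_J$.

Now (4.2) gives $\omega(t'-1)<\omega(t')$. By Lemma 4.1, some type is built in period $t'$, and so
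$$\omega(t'-1)\ge\beta\omega(t')>\beta b_J\ge c_J.$$
Since $L\ge3$, we have $t'-1>t$. By (4.2), Step 1 applies with $s=t'-1$. It provides a type $\ell$, built in period $t'-1$, with
$$b_\ell\le\max\{\omega(t'-1),b_J\}<\omega(t').$$
This type is not used in period $t'$. So the period $t'-1$ is wasteful. □

*Completion of the proof of Theorem 2.1.* Assertion (i) is Lemma 3.2(b).

Put $N=N_1+nL$. Suppose that a type $J$ with $c_J<\underline c(L)$ is built in a period $t\le T-N$. Then $K_J<L$, so Lemma 4.3 applies. If it produces a type $\ell$, then $c_\ell<\underline c(L)$, and we apply it again to $\ell$. The value of $b$ increases strictly each time. After at most $n$ applications we therefore reach a wasteful period $s\le t+n(L-2)<T-N_1$. This contradicts Lemma 4.2 and proves (ii).

Now let $L>K_i$ for all $i\ne\sigma$. By (ii), only type $\sigma$ is built in the periods $t\le T-N$, and we consider only these periods. The quantity $\rho(t)=\sum_{i\ne\sigma}x_i(t)$ equals $\beta^t\rho(0)$.

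If type $\sigma$ is built in period $t$, then it is fully used in that period. Otherwise, in a window containing $t$ and $t+1$,
$$F_\sigma(b_\sigma)<b_\sigma\le\omega(t)\le F_\sigma(\omega(t+1)).$$
Then $\omega(t+1)>b_\sigma$, and $t$ would be wasteful. It follows that
$$x_\sigma(t+1)=\beta y_\sigma(t)+z_\sigma(t)\le\beta.$$
If moreover $\rho(t+1)<d$, then $ex(t+1)<1$, and full employment forces building in period $t+1$ as well.

During a run of periods without building, we have $ex(t)\ge1$ while $x(t)$ decays geometrically. So such runs have bounded length. Consequently, from some time on that is bounded in terms of $M$, type $\sigma$ is built and fully used in every period. Full employment then gives
$$x_\sigma(t+1)-\widehat x_\sigma=\xi_\sigma(x_\sigma(t)-\widehat x_\sigma)-a_\sigma^{-1}\sum_{i\ne\sigma}y_i(t). \tag{4.3}$$
Since $0\le\xi_\sigma<\beta$, assertion (iii) follows. By Lemma 3.3, $L$ is a turnpike window.

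Finally, if $L\le K_i$ for some $i\ne\sigma$, then $X^i$ is $L$-optimal and satisfies (1.4) for suitable $M$ and $\Gamma$. So $L$ is not a turnpike window. Theorem 2.1 is proved. □

**Remark 4.4.** Windows of two periods behave differently. Let $n=2$, $\sigma=2$ and $b_1\le\beta b_2$. Consider a stationary program with full employment that builds both types, uses type 2 fully and never uses type 1. It is 2-optimal, with prices $\omega=h_1=h_2=(\beta b_2,b_2)$ on each window. Yet $K_1=1$ when $b_1$ is small.

## 5. AUXILIARY RESULTS FOR THEOREMS 2.2 AND 2.3

We treat two cases together.

- **Case I.** The technology ranges over the members of $\mathcal K$ that satisfy (1.1), as in Theorem 2.2.
- **Case II.** The technology is fixed and $\xi_\sigma\ne-1$.

In both cases $|\xi_\sigma|$ is bounded away from $1$. A constant is called *uniform* if it depends only on $n$, $d$, $w$ and $\mathcal K$ in Case I, and only on $d$, $w$ and the technology in Case II. In Case I, uniform constants do not depend on $g$. The letter $C$ denotes uniform constants.

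Divide $w$ by $w'(c_\sigma)$, which is uniformly bounded above and away from zero. Then $w'(c_\sigma)=1$. By (1.3), there is $t_0=t_0(M)$ such that $\|x(t)\|\le C$ for $t\ge t_0$. Put
$$\widehat p_i=d^{-1}(b_i-c_\sigma)^+,\qquad\widehat h_i=\widehat p_i/a_i,\qquad u(t)=\sum_{i\ne\sigma}a_iz_i(t).$$
Then $\widehat h_\sigma=c_\sigma$. For $i\ne\sigma$, the difference $c_\sigma-\widehat h_i$ equals either $c_\sigma$ or $(c_\sigma-c_i)(1+da_i)/(da_i)$, so it is at least $g$. Moreover,
$$\widehat p\,(x(t+1)-x(t))=\sum_i a_i\widehat h_iz_i(t)-\sum_i(b_i-c_\sigma)^+x_i(t).$$
Hence every program satisfies the following variant of the support inequality of [5]:
$$by(t)+\widehat p\,(x(t+1)-x(t))\le c_\sigma-g\,u(t). \tag{5.1}$$
For $n=1$ the last term is absent.

When $g$ is small, stocks may approach $\widehat x$ very slowly. Prices, however, settle in a time that does not depend on $g$.

**Lemma 5.1.** *For every $\eta>0$ there is a uniform $N_0\ge1$ with the following property. If $\tau\ge t_0$ and $y(\tau')\ne0$, then every price system on $[\tau,\tau']$ satisfies*
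$$|\mu(s)-1|\le\eta,\qquad|\omega(s)-c_\sigma|\le\eta,\qquad\max_i|h_i(s)-\widehat h_i|\le\eta \tag{5.2}$$
*for $\tau+N_0\le s\le\tau'-N_0$.*

*Proof.* Whenever $y(s)\ne0$, (A3) gives $\omega(s)\le w'(0)\max_ib_i$. In particular $h(\tau')$ is uniformly bounded, and by (A2) so is every $h(s)$. If $y(s)=0$, then $\omega(s)$ equals $0$ or one of the $h_i(s)$. So all prices are uniformly bounded.

Put $p_i(s)=a_ih_i(s)$. Omitting the argument $s$ on the right-hand sides, we obtain from (A1)–(A4) that
$$p(s)x(s+1)-p(s-1)x(s)=\omega-\mu\,by,$$
$$(p(s)-p(s-1))\widehat x=\omega-\mu c_\sigma-\widehat x_\sigma\big[da_\sigma(\omega-h_\sigma)+(\omega-\mu b_\sigma)^+\big].$$
Following [1], put $V(s)=(p(s-1)-\widehat p)(x(s)-\widehat x)$. By (5.1), for $\tau<s\le\tau'$,
$$V(s+1)-V(s)\ge\lambda(s):=(\mu-1)(c_\sigma-by)+\widehat x_\sigma\big[da_\sigma(\omega-h_\sigma)+(\omega-\mu b_\sigma)^+\big].$$
All three terms of $\lambda(s)$ are nonnegative, and $|V|\le C$.

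*Claim.* For each $\eta>0$ there are uniform $k$ and $\delta>0$ such that, if $\lambda\le\delta$ on $[s-k,s+k]\subset(\tau,\tau']$, then (5.2) holds at $s$.

In each period of this block, either $|\mu-1|\le\sqrt\delta$ or $|by-c_\sigma|\le\sqrt\delta$. Since $w'$ is uniformly continuous on bounded sets, $\mu-1$ is $o(1)$, uniformly as $\delta\to0$. So are $\omega-h_\sigma$ and $(\omega-\mu b_\sigma)^+$. Therefore (A2) gives, on the block,
$$h_\sigma(r-1)-c_\sigma=\xi_\sigma(h_\sigma(r)-c_\sigma)+o(1).$$
Iterate this relation backward in time if $|\xi_\sigma|<1$, and forward if $|\xi_\sigma|>1$. Since $h_\sigma$ is bounded, $h_\sigma(r)$ and $\omega(r)$ are as close to $c_\sigma$ as we wish for $|r-s|\le k/2$, provided that $k$ is large and $\delta$ is small. For these $r$, (A2) shows that $h_i(r-1)-\widehat h_i$ differs from $\beta(h_i(r)-\widehat h_i)$ by an arbitrarily small amount. Iterating backward proves the claim.

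Let $(k,\delta)$ correspond to $\eta$. Choose $\eta'$ so small that (5.2) with $\eta'$ implies $|V(s+1)|\le\delta/2$. Let $(k',\delta')$ correspond to $\eta'$.

Since $\sum\lambda(s)\le C$, at most $C/\delta'$ periods have $\lambda>\delta'$. Hence, if the window is long enough, there are periods $s_1<s_2$, within a uniform distance of $\tau$ and $\tau'$ respectively, at which the claim applies with $\eta'$. Then
$$\sum_{s_1<s\le s_2}\lambda(s)\le V(s_2+1)-V(s_1+1)\le\delta.$$
The claim now gives (5.2) on $(s_1+k,s_2-k]$. For shorter windows the lemma is vacuous once $N_0$ is large. □

In Case I put $S=\{i:\widehat h_i\ge c_\sigma/2\}$. In Case II put $S=\{\sigma\}$. Fix a uniform $\eta$ so small that (5.2) implies
$$\omega(s)>0,\qquad h_i(s)<\omega(s)\ \ (i\notin S),\qquad\mu(s)b_i>\omega(s)\ \ (i\in S). \tag{5.3}$$
In Case I this is possible because $b_i-c_\sigma\ge da_ic_\sigma/2$ for $i\in S$. Let $N_0$ be the corresponding number.

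Call a period *regular* if there is full employment, only types in $S$ are built, and all types in $S$ are fully used. By (5.3), every period in which (5.2) holds is regular. Unlike (5.2), regularity does not refer to a particular window.

**Lemma 5.2.** *Let $L\ge3N_0+1$ and put $L'=L-2N_0-2$. For every program in $\mathcal P(L,0,M,\Gamma)$ there are $t_1\ge t_0$ and $t_2$, with $t_1$ and $T-t_2$ bounded independently of the program, such that:*

*(a) all periods in $[t_1,t_2]$ are regular;*

*(b) for each $t\in[t_1,t_2-L]$, some window has a price system that satisfies (5.2) on $[t,t+L']$.*

*Proof.* Suppose that a window contains $s$ and $s+1$, and that $y(s+1)=0$. Then $\omega(s)>0$. Otherwise (A1) and (A2) would give $h(s+1)=0$ and $\omega(s+1)>0$, and hence $ey(s+1)=1$.

Thus, if $y=0$ in the last $k\ge2$ periods, then $az=1$ in all of them except possibly the last. In the last period some machine is idle, so the wage is positive and $az=1$ there too. This gives $ax(T)\ge(1-\beta^k)d^{-1}$. Fix $k\ge2$ with $1-\beta^k>\Gamma$, and put
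$$t_1=t_0+L,\qquad t_2=T-k-N_0.$$
We may assume that $t_1\le t_2$. By (1.4), there is $\tau^*\ge T-k$ with $y(\tau^*)\ne0$.

Lemma 5.1 shows that the periods in $[\tau^*-L+1+N_0,\tau^*-N_0]$ are regular. Note that of two consecutive regular periods at least one has $y\ne0$. Indeed, if $y=0$ in the first, then a type in $S$ is built in it and is used in the second.

We proceed by backward induction. Let $t_1\le s\le\tau^*-L+N_0$, and suppose that all periods in $(s,\tau^*-N_0]$ are regular. This interval contains $s+N_0$ and $s+N_0+1$, so one of these two periods has $y\ne0$. Lemma 5.1, applied to the window ending there, shows that $s$ is regular. This proves (a).

For (b), use the window ending at whichever of the regular periods $t+L-N_0-2$ and $t+L-N_0-1$ has $y\neq0$. □

## 6. PROOF OF THEOREM 2.2

*The lower bound.* Let $i$ be a type with $c_i=c_\sigma-g$, and let $j$ satisfy (2.2) with $K=K_i$. Since $W_i\ge c_i$, we have $(1-\beta^K)(b_j-c_i)>da_jc_i$. Hence
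$$\beta^Kda_jc_i<\beta^K(b_j-c_i)<b_j-c_i-da_jc_i\le(1+da_j)g.$$
So $\beta^{K_i}<Cg$. By Lemma 3.2(b), $L^*>K_i$. This gives the lower bound in (i), and also the statement about $X^i$ made after the theorem.

*The upper bound.* Let $L\ge3N_0+1$ and take a program in $\mathcal P(L,0,M,\Gamma)$. We shall construct a single system of prices on all of $[t_1,t_2]$ that agrees with the window prices up to $O(\beta^L)$.

*Step 1: a single price system.* On $[t_1,t_2]$ the quantity $\rho(t)=\sum_{i\notin S}x_i(t)$ is at most $C\beta^{t-t_1}$. Increasing $t_1$ by a uniform amount, we may assume that $\rho\le d/2$ there and that $t_1-1$ is regular. By regularity and (2.1),
$$\sum_{i\in S}x_i(t)\le\beta ey(t-1)+ez(t-1)\le\beta.$$
Full employment gives $az(t)\ge1-\beta-\rho(t)\ge d/2$. So the numbers $\theta_i(t)=a_iz_i(t)/az(t)$ form a probability vector on $S$.

For $i\in S$ and $t_1\le t\le t_2$, define
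$$P_i(t_2)=0,\qquad\bar P(t)=\sum_{j\in S}\theta_j(t)P_j(t),\qquad P_i(t-1)=\beta P_i(t)+\frac{\mu(t)b_i-\bar P(t)}{a_i}. \tag{6.1}$$
Let $v$ solve the homogeneous recursion
$$v_i(t-1)=\beta v_i(t)-a_i^{-1}\sum_j\theta_j(t)v_j(t),$$
and put $q_i=a_iv_i-a_\sigma v_\sigma$. Then $q_i(t-1)=\beta q_i(t)$, and
$$v_\sigma(t-1)=\Big(\sum_j\theta_j(t)\xi_j\Big)v_\sigma(t)-\frac1{a_\sigma}\sum_j\frac{\theta_j(t)}{a_j}\,q_j(t).$$
The coefficient of $v_\sigma(t)$ lies in $[0,\beta-1/\max_ja_j]$. Therefore
$$\|v(t-k)\|\le C\beta^k\|v(t)\|. \tag{6.2}$$
By variation of constants, $P$ is uniformly bounded.

*Step 2: comparison with the window prices.* Let $t\in[t_1,t_2-L]$, and take the price system of Lemma 5.2(b). On $[t,t+L']$ we have $\omega=\sum_j\theta_jh_j$ by (A1). By (5.3), the positive parts in (A2) can be dropped for $i\in S$. Thus $(h_i)_{i\in S}$ satisfies the recursion in (6.1), and (6.2) gives
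$$|h_i(t)-P_i(t)|\le C\beta^L,\qquad i\in S.$$
If type $i$ is built in period $t$, then $h_\sigma(t)\le h_i(t)$, and so $P_\sigma(t)-P_i(t)\le C\beta^L$. Averaging with the weights $\theta_i(t)$, we get
$$P_\sigma(t)-\bar P(t)\le C\beta^L\sum_{i\ne\sigma}\theta_i(t)\le C\beta^Lu(t). \tag{6.3}$$
The factor $u(t)$ is essential: the error is proportional to the labor spent on building inferior machines.

*Step 3: the value loss.* Put $E(t)=\sum_{i\in S}a_iP_i(t-1)(x_i(t)-\widehat x_i)$. By (6.1) and regularity, omitting the argument $t$ on the right,
$$E(t+1)-E(t)=\mu(c_\sigma-by)-da_\sigma\widehat x_\sigma(P_\sigma-\bar P)+\sum_{i\notin S}(\mu b_i-\bar P)y_i.$$
Concavity gives $\mu(c_\sigma-by)\ge w(c_\sigma)-w(by)$. Together with (6.3), this yields
$$w(c_\sigma)-w(by(t))\le E(t+1)-E(t)+C_1\beta^Lu(t)+C\beta^{t-t_1} \tag{6.4}$$
for $t_1\le t\le t_2-L$, with a uniform constant $C_1$. Since $u\le1$ and $E$ is bounded, summation proves (ii).

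*Step 4: the turnpike.* Assume in addition that $C_1\beta^L\le g/2$. Since $w'(c_\sigma)=1$, concavity and (5.1) give
$$w(c_\sigma)-w(by(t))\ge c_\sigma-by(t)\ge g\,u(t)+\widehat p\,(x(t+1)-x(t)).$$
Put
$$\Delta(t)=|x_\sigma(t)-\widehat x_\sigma|+\frac2d\sum_{i\ne\sigma}x_i(t).$$
In regular periods, $\Delta(t)$ bounds both $\|x(t)-\widehat x\|$ and $\|y(t)-\widehat x\|$. Summing (6.4), we obtain for $t_1\le s<s'\le t_2-L$ that
$$\sum_{t=s}^{s'-1}u(t)\le Cg^{-1}\big(\Delta(s)+\Delta(s')+\beta^{s-t_1}\big). \tag{6.5}$$
In a regular period, (4.3) holds with the additional term $-u(t)/a_\sigma$ on the right. Since $a_i\ge1$ and $0\le\xi_\sigma\le\beta$, it follows that
$$\Delta(t+1)\le(1-d/2)\Delta(t)+(1+2/d)u(t). \tag{6.6}$$
By (6.5) and (6.6), the sum of $\Delta(t)$ over $[t_1,t_2-L]$ is at most $C/g$.

Let $\epsilon'>0$. If $T$ is large, we can therefore choose $s$ and $s'$, within a distance of $t_1$ and of $t_2-L$ that is bounded independently of the program, such that $\Delta(s)$, $\Delta(s')$ and $\beta^{s-t_1}$ are all at most $\epsilon'$. Applying (6.5) and (6.6) again gives $\Delta(t)\le C\epsilon'/g$ on $[s,s']$.

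Since $\epsilon'$ is arbitrary, Lemma 3.3 shows that $L$ is a turnpike window. The only conditions imposed on $L$ were $L\ge3N_0+1$ and $C_1\beta^L\le g/2$. As $g$ is bounded above on $\mathcal K$, this gives the upper bound in (i). Theorem 2.2 is proved. □

## 7. PROOF OF THEOREM 2.3

Let $\xi_\sigma\ne-1$ and $L\ge3N_0+1$, and apply Lemma 5.2 in Case II. On $[t_1,t_2]$ only type $\sigma$ is built. Equation (4.3) holds there, its last term is $O(\beta^{t-t_1})$, and $x_\sigma$ is bounded.

Iterate (4.3) forward from $t_1$ if $|\xi_\sigma|<1$, and backward from $t_2$ if $|\xi_\sigma|>1$. In either case there is $\kappa\in(0,1)$ such that
$$\|x(t)-\widehat x\|+\|y(t)-\widehat x\|\le C(\kappa^{t-t_1}+\kappa^{t_2-t}),\qquad t_1\le t\le t_2.$$
By Lemma 3.3, $L^*\le3N_0+1$.

Now let $\xi_\sigma=-1$, normalize $w'(c_\sigma)=1$, and fix $L$. For small $r>0$,
$$x(t)=y(t)=\big(\widehat x_\sigma+(-1)^tr\big)e(\sigma)$$
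is a program with full employment that builds type $\sigma$ in every period. Such cycles appear in [5] for linear $w$.

On a window, put $h(\tau')=\widehat h$ and $\omega=h_\sigma$, and define $h$ backward by (A2). As $r\to0$ we have $\mu\to1$. Since the window has fixed length, $h\to\widehat h$ and $\omega\to c_\sigma$ on it. The inequalities $0<c_\sigma<b_\sigma$ and $\widehat h_i<c_\sigma$ for $i\ne\sigma$ are strict. Hence (A1)–(A4) hold for small $r$, on windows of either parity.

The program is therefore $L$-optimal for every horizon. It satisfies (1.4) for suitable $M$ and $\Gamma$, and it stays at distance $r$ from $\widehat x$. So no $L$ is a turnpike window. Theorem 2.3 is proved. □

## 8. STABILITY RESULTS

The passage from windows to perturbed objectives, introduced in [12, Section 6], can now be made with any window of at least the critical length.

**Theorem 8.1.** *Let $L\ge L^*$ be an integer, $M,\epsilon>0$ and $\Gamma\in(0,1)$. There are $N$ and $\gamma>0$ with the following property. Suppose that functions $w_0,\dots,w_{T-1}$ satisfy*
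$$|w_t(y)-w(by)|\le\gamma\qquad\text{for all }y\ge0\text{ with }ey\le1.$$
*Suppose that a program satisfies (1.4) and is $(L,\gamma)$-optimal for the objective $\sum w_t(y(t))$. Then (1.5) holds for $N\le t\le T-N$. No $L$ with $3\le L<L^*$ has this property for all $M$, $\epsilon$ and $\Gamma$.*

*Proof.* On each window the two objectives differ by at most $L\gamma$. Hence the program is $(L,(2L+1)\gamma)$-optimal for $w$, and Definition 1.2 applies. For the last assertion take $w_t(y)=w(by)$. □
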